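# Improving on the oracle pseudo-outcome regression for continuous treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of a dose-response curve regress a pseudo-outcome on treatment alone, and the same regression with known nuisance functions is the accepted oracle benchmark. We ask whether dropping the covariates at this stage loses information. We derive an efficiency bound for integrated squared error, valid at almost every outcome regression under each of a large family of Gaussian measures. The bound is an operator geometric mean of the noise variance and the covariance of the covariate-specific curves. Pseudo-outcome regression is limited by the corresponding scalar geometric mean, which is strictly larger outside one exceptional configuration. We construct a doubly robust estimator that attains the bound without knowing the smoothness or the heterogeneity. At every distribution it also matches pseudo-outcome regression, up to a nearly parametric term and the usual product of nuisance errors.

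## 1 Introduction

Effects of continuous treatments are commonly estimated in two stages, following Kennedy, Ma, McHugh and Small (2017). Covariates are first used to build a doubly robust pseudo-outcome. They are then discarded, and the pseudo-outcome is smoothed against treatment. This raises two questions: does the second stage lose information, and if so, can it be recovered without further assumptions?

Consider the study of nurse staffing and readmissions penalties in that paper. If some type of hospital rarely has high staffing, the few that do receive large weights and make the curve noisy. Were the curves for different types known to bend in the same places, one would borrow from the other types. Were only one type known to respond to staffing, one would ignore the rest. Neither can be assumed in advance. With a binary treatment there is no free way to exploit such possibilities, since a locally minimax estimator must be asymptotically equivalent to the usual doubly robust one (Hájek, 1972). A continuous treatment is different. Each short stretch of doses gives another look at how the covariate-specific curves move together, so this dependence can be learned much more cheaply than the curve itself.

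Pseudo-outcome regression and its close relatives have been developed by Semenova and Chernozhukov (2021), Takatsu and Westling (2025) and Colangelo and Lee (2026). Bonvini and Kennedy (2022) define the oracle as the regression of the true pseudo-outcome on treatment, and use higher-order corrections to reach its rate under weaker conditions. Kim and Wang (2026) obtain minimax rates in both sample size and overlap. These papers do not show that the oracle can be improved on. For scalar parameters, van der Laan et al. (2023) reduce variance by learning a submodel, at the price of regularity.

Several of our tools come from elsewhere. Borrowing strength across correlated coordinates goes back to Efron and Morris (1972). The closest result we know is that of Matsuda (2022), who proved exact adaptive minimaxity for a fixed number of Gaussian sequences. That setting has no confounding or nuisance functions, and its noise does not vary along the curve. Our stacking step is the linear aggregation of Nemirovski (2000), with a doubly robust risk estimate as in van der Laan and Dudoit (2003). The risk calculations are of Wiener-filter type (Stein, 1999).

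In this paper we give an efficiency bound for the effect curve, and a larger bound that applies to pseudo-outcome regression even with known nuisance functions. We characterize when the two agree. We then propose a doubly robust estimator that attains the smaller bound adaptively and gives up essentially nothing at any distribution. Examples show that the gain can be an arbitrarily large factor, even in a randomized trial.

## 2 Background

### 2.1 Data and notation

We observe $n$ independent copies of $Z=(L,A,Y)$, with covariates $L\in\mathbb R^d$ of arbitrary law $P_L$ and treatment $A\in[0,1]$. Let $\mu(l,a)$ and $\tau^2(l,a)$ be the conditional mean and variance of $Y$. Let $\pi(a\mid l)$ and $\varpi(a)$ be the conditional and marginal treatment densities.

We write $\langle f,g\rangle=E\{f(L)g(L)\}$, with norm $\|\cdot\|$, and $1$ for the constant function. Loss is measured by $\|f\|_I^2=\int_I f(a)^2da$ on a fixed closed interval $I\subset(0,1)$. Finally $\mathrm e(x)=\exp(2\pi i x)$, where $\pi$ is for once the number.

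### 2.2 Identification

Under consistency, positivity and ignorability, the mean outcome under dose $a$ is $\theta(a)=E\{\mu(L,a)\}$. We take this as our target and assume the following throughout.

**Assumption 1.** For some $B$, both $\pi$ and $\tau^2$ take values in $[1/B,B]$. Also $\|\mu\|_2^2=\int_0^1\|\mu(\cdot,t)\|^2dt<\infty$.

The oracle pseudo-outcome of Kennedy et al. (2017) is
$$\xi=\frac{Y-\mu(L,A)}{\pi(A\mid L)}\,\varpi(A)+\theta(A).$$
Given $A=a$ it has mean $\theta(a)$ and variance $\sigma^2(a)=\varpi(a)E\{v_a(L)\}$, where
$$v_a(l)=\tau^2(l,a)/\pi(a\mid l).$$
The asymptotic variance of their kernel estimator is proportional to $E\{v_a(L)\}$.

## 3 Main results

We first state the efficiency bound, then describe the estimator. We then give a guarantee that holds at every distribution, and show that the estimator attains the bound.

### 3.1 Setup and efficiency bound

No lower bound can hold at every curve, because of superefficiency (Brown, Low and Zhao, 1997). Following Le Cam's (1953) treatment of parametric models, we seek a bound that holds almost everywhere. Fix $(P_L,\pi,\tau)$, and let $\Pi$ be any measure on outcome regressions of the following form.

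**Assumption 2.** Under $\Pi$,
$$\mu(l,a)=\mu_0(l,a)+\sum_{j\ge1}u_j(l,a)G_j(a),$$
where $\mu_0$ and $u=(u_j)$ are fixed measurable functions and, for some $\beta'>\beta>0$:

(a) the $G_j$ are independent centred stationary Gaussian processes with covariance $\int\rho(\omega)\mathrm e(\omega t)d\omega$, where $\rho$ is even and bounded and $|\omega|^{2\beta+1}\rho(\omega)\to1$ as $|\omega|\to\infty$;

(b) $\mu_0(l,\cdot)$ and the $\ell_2$-valued map $u(l,\cdot)$ have Hölder norms of order $\beta'$ bounded uniformly in $l$.

Condition (a) covers Matérn processes of smoothness $\beta$. Condition (b) requires no smoothness in the covariates. These measures need not live on a submodel. For example, if $\rho>0$ and the $u_j$ are free of $a$ with dense span in $L_2(P_L)$, then $\Pi$ has full support in $L_2$. Our estimator makes no use of $\Pi$.

Define two operators on $L_2(P_L)$:
$$V_af=v_af,\qquad \Gamma_af=\sum_j\langle u_j(\cdot,a),f\rangle\,u_j(\cdot,a).$$
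The first describes noise, and the second describes how covariate-specific curves fluctuate together near dose $a$. Put $s=1/(2\beta+1)$, so that $n^{s-1}$ is the usual squared-error rate. The weighted operator geometric mean (Kubo and Ando, 1980) is
$$V\#_s\Gamma=V^{1/2}\big(V^{-1/2}\Gamma V^{-1/2}\big)^sV^{1/2}.$$
With $\kappa=\int_{\mathbb R}(1+|x|^{1/s})^{-1}dx$, let
$$C_*=\kappa\int_I\langle1,(V_a\#_s\Gamma_a)1\rangle\,da,\qquad C_\xi=\kappa\int_I\langle1,V_a1\rangle^{1-s}\langle1,\Gamma_a1\rangle^{s}\,da .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $Y$ normal given $(L,A)$. The procedures below may be randomized and may use $P_L,\pi,\tau$ and $\Pi$. For each sequence of procedures, the stated conclusion holds for $\Pi$-almost every $\mu$.*

*(a) Any estimator $\tilde\theta$ satisfies, for every $\eta>0$,*
$$P_\mu\big(n^{1-s}\|\tilde\theta-\theta\|_I^2\le C_*-\eta\big)\to0 .$$

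*(b) Any linear smoother $\tilde\theta(a)=\sum_iW_i(a;A_1,\dots,A_n)\xi_i$ of the oracle pseudo-outcomes satisfies*
$$\liminf_n\, n^{1-s}E_\mu\|\tilde\theta-\theta\|_I^2\ge C_\xi .$$

*(c) Divide $[0,1]$ into $o(n/\log n)$ equal bins. If $\tilde\theta$ is any function of the $(L_i,A_i)$ and of the bin totals of the $\xi_i$, then (a) holds with $C_\xi$ in place of $C_*$.*

*Moreover $C_*\le C_\xi$, with equality if and only if, for almost every $a\in I$, the function $\Gamma_a1$ is a scalar multiple of $v_a$.*

The proof is in the Appendix (Section 3). Part (b) covers local polynomials, splines and series with ideal tuning. Part (c) covers nonlinear methods, such as thresholding or cross-validated stacking, applied to finely binned pseudo-outcomes.

The two constants have a simple interpretation. One can split $\theta$ into components with uncorrelated signals and uncorrelated noise. A component with signal-to-noise ratio $\lambda$, smoothed at its own bandwidth, contributes in proportion to $\lambda^s$. The pseudo-outcome adds the components before smoothing, so it averages $\lambda$ before taking this concave power.

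Equality is exceptional. It requires the covariance between $\mu(l,a)$ and $\theta(a)$ to be proportional to $\tau^2(l,a)/\pi(a\mid l)$ as a function of $l$. This holds when $u(l,a)=v_a(l)$, the least favourable direction of semiparametric theory, so the pseudo-outcome is tuned to the worst case. Suppose instead that $\tau$ is constant and $u$ is free of $a$, with $E\{u(L)\}\ne0$. Then equality forces $\pi(a\mid l)$ to factorize on $I$. Hence any dependence between $L$ and $A$ given $A\in I$ makes pseudo-outcome regression inefficient, for every such $u$.

### 3.2 Proposed approach

Given nuisance estimates with $\hat\pi\ge1/B$, and a function $g(l,t)$, define
$$D(g)=\int_0^1g(L,t)\hat\mu(L,t)\,dt+g(L,A)\frac{Y-\hat\mu(L,A)}{\hat\pi(A\mid L)} .$$
This is the doubly robust signal for $E\int g(L,t)\mu(L,t)dt$. Smoothing the pseudo-outcome corresponds to choosing $g$ free of $l$. We let the data choose how $g$ depends on $l$.

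Fix nested partitions $\mathcal S_1,\mathcal S_2,\dots$ of $\mathbb R^d$ that together generate the Borel sets, with at most $J$ cells in $\mathcal S_J$. From now on let $J$ be the largest power of two not exceeding $\log n$. Cut $I$ into $J$ equal intervals. Let $\mathcal H$ consist of the bandwidths $j2^{-m/J}$, for integers $1\le j\le J$ and $0\le m\le J\log_2n$, that do not exceed the distance from $I$ to $\{0,1\}$.

Split the sample into folds 0, 1 and 2, where folds 0 and 2 each have $\lceil n/\log n\rceil$ observations. Write $\mathbb P_1$ and $\mathbb P_2$ for averages over folds 1 and 2. The method has three steps.

1. Fit $(\hat\pi,\hat\mu)$ on fold 0.
2. For each stratum $S\in\mathcal S_J$, each of the $J$ intervals $I'$, and each $h\in\mathcal H$, compute the curve
$$a\mapsto 1_{I'}(a)\,\mathbb P_1D(g_a),\qquad g_a(l,t)=1_S(l)\,1(|t-a|\le h)/(2h).$$
Optionally add up to $\log^5n$ other curves in $L_2(I)$ computed from folds 0 and 1. Let $\mathcal M$ be the linear span of all these curves.
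3. Take an orthonormal basis $(\phi_m)$ of $\mathcal M$ in $L_2(I)$, extended by zero, and report
$$\hat\theta=\sum_m\phi_m\,\mathbb P_2D(\phi_m).$$

Step 2 forms stratum-specific moving averages. Step 3 is least squares, since $\hat\theta$ minimizes $\|f\|_I^2-2\mathbb P_2D(f)$ over $\mathcal M$. The optional curves can include the estimator of Kennedy et al. (2017) at a grid of bandwidths.

### 3.3 Double robustness of stacked estimator

Define the nuisance errors
$$\delta_\pi=\sup_t\|\hat\pi(t\mid\cdot)-\pi(t\mid\cdot)\|,\qquad \delta_\mu=\sup_t\|\hat\mu(\cdot,t)-\mu(\cdot,t)\| .$$

**Theorem 2.** *Under Assumption 1 alone, with $C$ depending only on $B$,*
$$E\big(\|\hat\theta-\theta\|_I^2\mid\text{folds }0,1\big)\le\min_{f\in\mathcal M}\|f-\theta\|_I^2+B^2\delta_\pi^2\delta_\mu^2+C\big(1+\|\mu\|_2^2+\delta_\mu^2\big)\frac{\log^6n}{n}.$$

The proof, a standard aggregation argument, is in the Appendix (Section 4). The result needs no smoothness, normality or measure $\Pi$. Its leading constant is one, and the competitors in $\mathcal M$ may use all but a vanishing fraction of the sample. The second term is the usual doubly robust product, and the third is negligible at any polynomial rate slower than $1/n$. Thus the gains below are not paid for by worse behaviour at nearby distributions, as they would be for a pretest estimator of a scalar effect.

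### 3.4 Efficiency of stacked estimator

**Theorem 3.** *Let Assumptions 1 and 2 hold. For $\Pi$-almost every $\mu$ the following is true. If*

*(a) $\delta_\pi=o_p(1)$ and $\delta_\mu=o_p(1)$, and*

*(b) $\delta_\pi\delta_\mu=o_p(n^{-\beta/(2\beta+1)})$,*

*then*
$$n^{1-s}E\big(\|\hat\theta-\theta\|_I^2\mid\text{fold }0\big)\le C_*+o_p(1).$$
*If also $Y$ is normal given $(L,A)$, then $n^{1-s}\|\hat\theta-\theta\|_I^2\to C_*$ in probability.*

The proof is in the Appendix (Section 5). One estimator attains the bound for every $\Pi$ at once, without knowing $\beta$, $u$ or $\tau$.

Condition (a) asks that both nuisance estimators be consistent, as is usual for efficiency. Condition (b) is a uniform version of the product condition under which Kennedy et al. (2017) match their oracle, and here it suffices to beat that oracle. When $\pi$ is known, consistency of $\hat\mu$ is all that is needed. With a single stratum the same proof gives the upper bound $C_\xi$, so the improvement comes from retaining the covariates.

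## 4 Examples

### 4.1 Proportional effects

Suppose $\mu(l,a)=\mu_0(l,a)+u(l)G(a)$ with $E\{u(L)\}\neq0$. Then $V_a^{-1/2}\Gamma_aV_a^{-1/2}$ has rank one. The constant $C_*$ is obtained from $C_\xi$ by replacing $E\{v_a(L)\}$ with
$$v^*_a=\frac{[E\{u(L)\}]^2}{E\{u(L)^2/v_a(L)\}} .$$

Take $\tau$ constant. If $u=1$, then $v_a^*=\tau^2/\varpi(a)$. This is the variance in a randomized trial with the same dose distribution, so confounding costs nothing to first order, although additivity was never assumed.

If instead treatment is randomized and $u=1_S$ for an unknown subgroup $S$, then $v_a^*=P_L(S)\,E\{v_a(L)\}$. Pseudo-outcome regression then needs $1/P_L(S)$ times as many observations for the same error. So effect heterogeneity can make the average effect curve easier to estimate, by an arbitrarily large factor.

### 4.2 Correlated curves

Let $L=\pm1$ with equal probability, $\tau=1$, $\beta=2$, and $\pi(a\mid l)=1+0.8\,l\,\mathrm{sign}(a-1/2)$. Let the two stratum curves have equal variance and correlation $r$. Then
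$$C_*/C_\xi=E(\Lambda^{1/5})/(E\Lambda)^{1/5},$$
where $\Lambda$ takes the values $0.5\pm(0.16+0.09r^2)^{1/2}$ and has mean $0.18(1+r)$.

| $r$ | 0 | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
| $C_*/C_\xi$ | 0.94 | 0.89 | 0.78 | 0.44 |
| Relative sample size needed by the oracle | 1.08 | 1.16 | 1.36 | 2.78 |

### 4.3 Shifted curves

Outside Assumption 2, discarding covariates can also worsen the rate. Let $L$ have the standard exponential density $p$, and let $\mu(l,a)=G(a-l)$ with $G$ as in Assumption 2(a). Then $\theta=G*p$ is a multiple of a process of the same kind with smoothness $\beta+1$. The proofs of Theorem 1(b) and (c) involve $\mu$ only through $\theta$. Under normal errors, those methods therefore have squared error at least of order $n^{-(2\beta+2)/(2\beta+3)}$.

Now add to $\mathcal M$ the curve $a\mapsto\mathbb P_1D(g_a)$, where
$$g_a(l,t)=\frac{p(a-z)}{\int_0^1p(t'-z)\,dt'},\qquad z=t-l .$$
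This function is bounded uniformly over $a\in I$. Changing variables to $z$ gives $E\int g_a(L,t)\mu(L,t)dt=\theta(a)$. With $\pi$ known and $\hat\mu=0$, we have $\delta_\mu<\infty$ almost surely and the added curve has risk $O(1/n)$. Theorem 2 then gives risk $O(\log^6n/n)$ for $\hat\theta$. Here the analyst must guess the shift, but a wrong guess only adds one dimension to $\mathcal M$.

## 5 Discussion

We have shown that the oracle regression of the pseudo-outcome on treatment is not an efficiency bound. The bound depends on how covariate-specific curves vary together, and a doubly robust estimator can attain it without modelling that dependence.

Our results concern integrated error under bounded weights, and the lower bounds use normal errors. The grids were chosen for ease of proof, and we have not studied finite-sample performance. It remains open how much of the gain is available to confidence bands, or at a single prespecified dose.

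## References

Anderson, T. W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.*, 6, 170–176.

Bonvini, M. and Kennedy, E. H. (2022) Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997) Superefficiency in nonparametric function estimation. *Ann. Statist.*, 25, 2607–2625.

Colangelo, K. and Lee, Y.-Y. (2026) Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

Efron, B. and Morris, C. (1972) Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59, 335–347.

Hájek, J. (1972) Local asymptotic minimax and admissibility in estimation. *Proc. 6th Berkeley Symp.*, 1, 175–194.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017) Nonparametric methods for doubly robust estimation of continuous treatment effects. *J. R. Statist. Soc. B*, 79, 1229–1245.

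Kim, S.-J. and Wang, K. (2026) Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Kubo, F. and Ando, T. (1980) Means of positive linear operators. *Math. Ann.*, 246, 205–224.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 1302–1338.

Le Cam, L. (1953) On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. Calif. Publ. Statist.*, 1, 277–330.

Matsuda, T. (2022) Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Nemirovski, A. (2000) Topics in non-parametric statistics. *Lect. Notes Math.*, 1738, 85–277.

Semenova, V. and Chernozhukov, V. (2021) Debiased machine learning of conditional average treatment effects and other causal functions. *Econometr. J.*, 24, 264–289.

Stein, M. L. (1999) *Interpolation of Spatial Data*. Springer.

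Takatsu, K. and Westling, T. (2025) Debiased inference for a covariate-adjusted regression function. *J. R. Statist. Soc. B*, 87, 33–55.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023) Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.

van der Laan, M. J. and Dudoit, S. (2003) Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. U.C. Berkeley Biostatistics Working Paper 130.

# Appendix

## 1 Guide to notation

- $|\cdot|$ is the $\ell_2$ norm, and $G=(G_j)$.
- $U_a:\ell_2\to L_2(P_L)$ is the map $b\mapsto u(\cdot,a)^\top b$, so that $\Gamma_a=U_aU_a^*$.
- $\mathsf Fk(x)=\int k(y)\mathrm e(xy)dy$ is the Fourier transform, always taken in the last argument. On real even functions it is a real isometry of $L_2$.
- $\nu_a$ is the spectral measure of $V_a^{-1/2}\Gamma_aV_a^{-1/2}$ at the vector $V_a^{1/2}1$.
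- $C$ denotes constants that do not depend on $n$.

We often use $2\beta=1/s-1$, and the bound $\rho(\omega)\le C|\omega|^{-1/s}$, which follows from Assumption 2(a).

## 2 Variational and approximation lemmas

**Lemma 1.** *For $x\ne0$ put $t=|x|^{1/s}$ and $w_a(x)=\int\lambda/(\lambda+t)\,d\nu_a(\lambda)$. Then $\int_I\int w_a(x)\,dx\,da=C_*$, and*
$$w_a(x)=\min_{c\in L_2(P_L)}\Big\{t^{-1}|U_a^*(1-c)|^2+\langle c,V_ac\rangle\Big\}\tag{1}$$
$$w_a(x)=\max_{b\in\ell_2}\Big\{2\langle1,U_ab\rangle-t|b|^2-\langle U_ab,V_a^{-1}U_ab\rangle\Big\}.\tag{2}$$

*Proof.* The first claim follows from $\int\lambda/(\lambda+|x|^{1/s})dx=\kappa\lambda^s$. Let $W=V_a^{-1/2}U_a$, $T=WW^*$ and $z=V_a^{1/2}1$, so that $w_a(x)=\langle z,T(T+t)^{-1}z\rangle$.

With $y=V_a^{1/2}c$, the objective in (1) is $t^{-1}\langle z-y,T(z-y)\rangle+\|y\|^2$. It is minimized at $y=T(T+t)^{-1}z$.

The objective in (2) is $2\langle z,Wb\rangle-t|b|^2-\|Wb\|^2$. It is maximized at $b=(t+W^*W)^{-1}W^*z$.

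Substitution gives $w_a(x)$ in both cases. The formulas also show that both optimizers are even in $x$ and measurable in $(a,x)$, and that the maximizer satisfies $|b|\le C/t$. ∎

Call $k(l,a,y)$ a *simple kernel* if it is a finite linear combination of functions $1_S(l)1_{I'}(a)1(|y|\le r)$. Here $S$ is a cell of one of the partitions, $I'$ is a dyadic subinterval of $I$, and $r>0$ is rational. For a function $c(l,a,x)$ define
$$Q_1(c)=\int_I\!\int|x|^{-1/s}|U_a^*(1-c)|^2dx\,da,\qquad Q_2(c)=\int_I\!\int\langle c,V_ac\rangle\,dx\,da .$$

**Lemma 2.** *Let $q$ be an integer with $4q\ge1/s$, and let $\eta>0$. There is a simple kernel $k$ such that $c=\mathsf Fk$ satisfies $c=1+O(x^{2q})$ as $x\to0$, and $Q_1(c)+Q_2(c)\le C_*+\eta$.*

*Proof.* Solve the Vandermonde system $\sum_{r=1}^q\lambda_rr^{2m}=1(m=0)$ for $m=0,\dots,q-1$. Then $k_0(y)=\sum_r\lambda_r1(|y|\le r)/(2r)$ satisfies $\mathsf Fk_0=1+O(x^{2q})$.

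Let $\mathcal W$ be the space of functions, even in $x$, that are square integrable for $(1+|x|^{-1/s})\,dP_L\,da\,dx$. The functional $Q_1+Q_2$ is finite and continuous on $\mathsf Fk_0+\mathcal W$.

Take the minimizer in (1) and reset it to $1$ for $|x|<\epsilon$. The resulting function has $Q_1+Q_2\le C_*+C\epsilon$. It lies in $\mathsf Fk_0+\mathcal W$, because the minimizer satisfies $\|c\|^2\le B^2w_a(x)$. It therefore suffices to show that transforms of simple kernels that are $O(x^{2q})$ are dense in $\mathcal W$.

The products $1_S(l)1_{I'}(a)\varphi(x)$ span a dense subspace of $\mathcal W$, where $\varphi$ ranges over even bounded functions with compact support not containing zero. Given such a $\varphi$, choose a rational $\Delta>0$ so small that
$$m(x)=\{1-\operatorname{Re}\mathrm e(\Delta x)\}^q$$
is bounded away from zero on its support. Then $\varphi/m$ is an $L_2$ limit of transforms $\mathsf Fk_1$ of even step functions with rational jumps.

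The product $m\,\mathsf Fk_1$ is $O(x^{2q})$. It is the transform of another such step function, obtained by applying $k\mapsto k-\{k(\cdot+\Delta)+k(\cdot-\Delta)\}/2$ to $k_1$ a total of $q$ times. Since $m^2(1+|x|^{-1/s})$ is bounded, these products converge to $\varphi$ in the weighted norm. ∎

**Lemma 3.** *(a) Let $H=(H_j)$ be independent stationary processes with spectral densities at most $M$, and let $|z(a)|\le1$. Then the covariance operator of $z(a)^\top H(a)$ on $L_2(I)$ has norm at most $M$.*

*(b) Let $X$ be centred Gaussian in $L_2(I)$ with covariance $\Sigma$. Suppose $\operatorname{tr}\Sigma\le Cn^{s-1}$ and $\|\Sigma\|\le Cn^{s-1-\epsilon}$ for some $\epsilon>0$. For each $\eta>0$ there is $c_0>0$, depending only on $C$ and $\eta$, such that*
$$P\big(\big|\,\|X\|_I^2-\operatorname{tr}\Sigma\,\big|>\eta n^{s-1}\big)\le2\exp(-c_0n^\epsilon).$$

*Proof.* For (a), Plancherel's theorem gives
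$$\operatorname{var}\int_Ig\,z^\top H\le M\sum_j\|gz_j\|_I^2\le M\|g\|_I^2 .$$
For (b), Lemma 1 of Laurent and Massart (2000) shows that, with probability at least $1-2e^{-y}$, the deviation is at most $2(y\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}+2y\|\Sigma\|$. Take $y=c_0n^\epsilon$ with $c_0$ small. ∎

## 3 Proof of Theorem 1

### 3.1 Bound for all estimators

Fix $\eta>0$ and put $h=n^{-s}$. Restrict the maximizer in (2) to $\epsilon<|x|<1/\epsilon$, with $\epsilon$ small, and approximate it there in $L_2$. This gives a function $b(a,x)$ with
$$\int_I\!\int\Big\{2\langle1,U_ab\rangle-|x|^{1/s}|b|^2-\langle U_ab,V_a^{-1}U_ab\rangle\Big\}dx\,da\ge C_*-\eta .\tag{3}$$
We may take $b$ to have finitely many nonzero coordinates and to be a step function in $a$. In $x$ it is smooth, even and supported in $\epsilon<|x|<1/\epsilon$.

Draw $\mu$ from $\Pi$. Split each $G_j$ into independent parts with frequencies below and above $\epsilon/h$, and reveal the low-frequency parts to the estimator. Given these, the design $(L_i,A_i)_{i\le n}$ and the outcomes, $\theta$ is Gaussian. Its covariance $\Sigma$ depends only on the design, and is dominated by the covariance of the high-frequency part of $\theta$. Lemma 3(a) and the bound on $\rho$ give
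$$\|\Sigma\|\le Ch^{1/s}=C/n,\qquad\operatorname{tr}\Sigma\le Ch^{2\beta}=Cn^{s-1}.\tag{4}$$

We next bound the trace from below. Write $G_j(t)=\int\mathrm e(t\omega)d\mathcal Z_j(\omega)$ for the spectral representation. For large $n$, define the real Gaussian variable
$$\zeta_a=\frac1n\sum_j\int\frac{b_j(a,h\omega)\,\mathrm e(a\omega)}{\rho(\omega)}\,d\mathcal Z_j(\omega).$$
It involves only high frequencies, and
$$f_a(l,t):=\operatorname{cov}\{\zeta_a,\mu(l,t)\}=n^{s-1}\,u(l,t)^\top\mathsf Fb\big(a,(t-a)/h\big).$$

Write $Y_i=\mu(L_i,A_i)+\tau_i\varepsilon_i$ and set $\zeta_a'=\zeta_a-\sum_if_a(L_i,A_i)\varepsilon_i/\tau_i$. Given the design, $\zeta'_a$ is uncorrelated with every $Y_i$ and with the revealed processes, so it is independent of them. The posterior variance of $\theta(a)$ is therefore at least $2\operatorname{cov}\{\theta(a),\zeta_a'\}-\operatorname{var}\zeta_a'$. Integrating over $a$,
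$$\operatorname{tr}\Sigma\ge2\int_I\langle1,f_a(\cdot,a)\rangle da-\int_I\operatorname{var}\zeta_a\,da-\sum_i\int_I\frac{f_a(L_i,A_i)^2}{\tau_i^2}da .\tag{5}$$

Multiply (5) by $n^{1-s}$. The first term then equals the first term of (3). The second converges to the second term of (3), by Assumption 2(a). The last sum has mean
$$\int_I\!\int E\left[\frac{\{u(L,a+hy)^\top\mathsf Fb(a,y)\}^2}{v_{a+hy}(L)}\right]1(0\le a+hy\le1)\,dy\,da .$$
This converges to the third term of (3), by continuity of translation in $L_1$, dominated convergence and Plancherel's theorem. The summands are independent and lie in $[0,C/n]$, so the variance of the sum tends to zero. Hence the design event
$$E_n=\{n^{1-s}\operatorname{tr}\Sigma\ge C_*-2\eta\}$$
has probability tending to one, and this probability does not depend on $\mu$.

Anderson's (1955) inequality states that $P(\|X-x\|\le r)\le P(\|X\|\le r)$ for centred Gaussian $X$ and fixed $x$. It extends to Hilbert space by projection. Apply it to the posterior, and use (4) and Lemma 3(b), to get
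$$\int P_\mu\big(n^{1-s}\|\tilde\theta-\theta\|_I^2<C_*-3\eta,\ E_n\big)\,d\Pi(\mu)\le2\exp(-c_0n^s).$$
The right side is summable, so the integrand tends to zero for almost every $\mu$. Taking a countable sequence $\eta\downarrow0$ proves (a).

### 3.2 Bounds for pseudo-outcome regression

For $0\le\eta<1$, let $\mathcal E_\eta$ be the experiment that observes $A_i\sim\varpi$ and
$$X_i=\theta(A_i)+(1-\eta)^{1/2}\sigma(A_i)\varepsilon_i,$$
with standard normal errors. It satisfies Assumptions 1 and 2 with no covariates, after averaging $\mu_0$ and $u$ over $L$. Part (a) applies to it, with constant $(1-\eta)^{1-s}C_\xi$.

Given the doses, the $\xi_i$ are independent and have the same means and variances as the $X_i$ in $\mathcal E_0$. A linear smoother thus has the same risk in both experiments, which proves (b).

For (c), note that given the design the $\xi_i$ are independent normal with means $\theta(A_i)$ and variances
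$$\sigma_i^2=\varpi(A_i)^2\tau_i^2/\pi(A_i\mid L_i)^2 .$$
These variances are bounded above and below, and $E(\sigma_i^2\mid A_i)=\sigma^2(A_i)$. By the Chernoff bound, the smallest bin count divided by $\log n$ diverges in probability. Hoeffding's inequality and a union bound then show that, with probability tending to one,
$$\sum_{i\in\text{bin}}\sigma_i^2\ge(1-\eta)\sum_{i\in\text{bin}}\sigma^2(A_i)\quad\text{in every bin.}$$

Starting from $\mathcal E_\eta$, draw each $L_i$ from the law of $L$ given $A=A_i$. On the event just displayed, add independent normal noise to the bin totals of the $X_i$ to match the variances. This reproduces the law of the input to $\tilde\theta$ on that event, without using $\mu$. Apply (a) to the resulting randomized estimator and let $\eta\downarrow0$.

### 3.3 Comparison of the constants

The measure $\nu_a$ has mass $\langle1,V_a1\rangle$ and first moment $\langle1,\Gamma_a1\rangle$. Also $\int\lambda^sd\nu_a=\langle1,(V_a\#_s\Gamma_a)1\rangle$. Jensen's inequality gives $C_*\le C_\xi$, with equality exactly when $\nu_a$ is a point mass for almost every $a$. This means that $V_a^{1/2}1$ is an eigenvector of $V_a^{-1/2}\Gamma_aV_a^{-1/2}$, which is equivalent to $\Gamma_a1=\lambda v_a$ for some $\lambda$. ∎

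## 4 Proof of Theorem 2

With the nuisance estimates held fixed, iterated expectation gives
$$ED(g)=\int E\{g\mu\}\,dt+\int E\Big\{g\,(\hat\mu-\mu)\frac{\hat\pi-\pi}{\hat\pi}\Big\}dt,\tag{6}$$
where all functions are evaluated at $(L,t)$. The second term of $D(g)$ has second moment
$$\int E\Big[g^2\{\tau^2+(\hat\mu-\mu)^2\}\frac{\pi}{\hat\pi^2}\Big]dt .\tag{7}$$

Condition on folds 0 and 1. By (6), the mean of $\hat\theta$ is the projection of $\theta+R$ onto $\mathcal M$, where $R(t)=E\{(\hat\mu-\mu)(\hat\pi-\pi)/\hat\pi\}$. The Cauchy–Schwarz inequality gives $|R|\le B\delta_\pi\delta_\mu$. By orthogonality, the squared bias is at most
$$\min_{f\in\mathcal M}\|f-\theta\|_I^2+B^2\delta_\pi^2\delta_\mu^2 .$$

The integrated variance is at most $(\log n/n)\sum_mED(\phi_m)^2$. Bessel's inequality for the first term of $D$, and (7) for the second, give
$$\sum_mED(\phi_m)^2\le4(\|\mu\|_2^2+\delta_\mu^2)+2B^3(B+\delta_\mu^2)\dim\mathcal M .$$
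Finally, $\dim\mathcal M\le J^3(J\log_2n+1)+\log^5n\le C\log^5n$. ∎

## 5 Proof of Theorem 3

Fix $\eta>0$ and an integer $q>\beta'+1$, and take $k$ and $c=\mathsf Fk$ from Lemma 2. Then $k(l,a,\cdot)$ integrates to one and has vanishing moments of orders $1,\dots,2q-1$.

Let $N$ be a common denominator of the radii in $k$. Set $h=N2^{-m/J}$ with $m=\lfloor J\log_2(Nn^s)\rfloor$, so that $hn^s\to1$. For large $n$, the curve
$$\bar\theta(a)=\mathbb P_1D(g_a),\qquad g_a(l,t)=h^{-1}k\big(l,a,(t-a)/h\big),$$
belongs to $\mathcal M$. By Theorem 2 and conditions (a) and (b), it suffices to bound the risk of $\bar\theta$ given fold 0.

### 5.1 Bias

Since $\int\sup_l|g_a(l,t)|dt\le C$, the last term of (6) is $O(\delta_\pi\delta_\mu)$, which is negligible by condition (b). The remaining bias is
$$\int E_L\{k(L,a,y)\mu(L,a+hy)\}dy-\theta(a),$$
where $E_L$ averages over $L$ only. The contribution of $\mu_0$ is $O(h^{\beta'})=o(h^\beta)$. Under $\Pi$, the rest is a centred Gaussian process $X_n$ on $I$.

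Expand $u(L,a+hy)$ in a Taylor series about $a$. The leading term of $X_n$ is
$$X_{n,0}(a)=E_L\Big[u(L,a)^\top\Big\{\int k(L,a,y)G(a+hy)dy-G(a)\Big\}\Big].$$
Substituting $x=h\omega$ and using dominated convergence, its covariance has trace
$$\int_I\!\int\rho(\omega)\big|U_a^*\{1-c(\cdot,a,h\omega)\}\big|^2d\omega\,da=\{Q_1(c)+o(1)\}h^{2\beta}.$$
The process $X_{n,0}$ is a sum of a fixed number of processes of the form in Lemma 3(a), up to constant factors. Their spectral densities are at most $C\rho(\omega)\min(1,|h\omega|^{4q})\le Ch^{1/s}$. So its covariance has norm $O(1/n)$.

The Taylor term of order $r$, for $1\le r<\beta'$, filters $G$ by $h^ry^rk$. The transform of $y^rk$ is bounded, and is $O(|x|^{2q-r})$ near zero. This term therefore has variance at most
$$Ch^{2r}\int\rho(\omega)\min(1,|h\omega|^{4q-2r})\,d\omega\le Ch^{2r+2\beta}.$$
The Taylor remainder has variance $O(h^{2\beta'})$.

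It follows that the covariance of $X_n$ has trace $\{Q_1(c)+o(1)\}n^{s-1}$, and norm $O(n^{s-1-\epsilon})$ for some $\epsilon>0$. Lemma 3(b) and the Borel–Cantelli lemma give
$$n^{1-s}\|X_n\|_I^2\to Q_1(c)\quad\text{for $\Pi$-almost every }\mu .$$

### 5.2 Variance

By Young's inequality, the first term of $D(g_a)$ has second moment whose integral over $a\in I$ is at most $C(\|\mu\|_2^2+\delta_\mu^2)=O_p(1)$.

For the second term, the bounds on $\pi$, $\hat\pi$ and $\tau$ give
$$\Big|\{\tau^2+(\hat\mu-\mu)^2\}\frac{\pi}{\hat\pi^2}-v_t\Big|\le C\{(\hat\mu-\mu)^2+|\hat\pi-\pi|\}.$$
So by (7), its integrated second moment multiplied by $h$ equals
$$\int_I\!\int E\{k(L,a,y)^2v_{a+hy}(L)\}\,dy\,da+O(\delta_\mu^2+\delta_\pi).$$
This converges in probability to $Q_2(c)$, by condition (a), continuity of translation in $L_1$ and Plancherel's theorem. Fold 1 has $n\{1-o(1)\}$ observations, so the integrated variance of $\bar\theta$ is $\{Q_2(c)+o_p(1)\}n^{s-1}$.

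### 5.3 Conclusion

Write $T_n=n^{1-s}\|\hat\theta-\theta\|_I^2$. The preceding bounds give, for almost every $\mu$,
$$E(T_n\mid\text{fold }0)\le Q_1(c)+Q_2(c)+o_p(1)\le C_*+\eta+o_p(1).$$
Taking a countable sequence $\eta\downarrow0$ proves the first claim.

Under normal errors, Theorem 1(a) shows that the bounded variable $(C_*-T_n)_+$ tends to zero in mean. Therefore
$$E\{(T_n-C_*)_+\mid\text{fold }0\}=E(T_n\mid\text{fold }0)-C_*+E\{(C_*-T_n)_+\mid\text{fold }0\}\le o_p(1),$$
and $T_n\to C_*$ in probability. ∎
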